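# A short proof of the null limit for a spline jump-detecting procedure

Claude

*Autonomous unpublished manuscript*

In random-design regression with a uniform covariate, constant error variance and a bounded conditional error moment of order greater than three, Ma and Yang (2011) obtained the extreme-value limit of the largest difference among neighbouring knots of an undersmoothed constant or linear spline estimator, when the regression function is smooth. We prove their theorem under the same assumptions by an elementary argument. Given the design, one Lindeberg replacement turns the standardised differences into independent normal variables, and diagonal dominance of the Gram matrix verifies the conditions for this replacement. The two spline orders are treated together, without strong approximation, the normal comparison lemma or an explicit matrix inverse.

**Keywords:** B spline; jump points; nonparametric regression; Gumbel limit; Lindeberg replacement; diagonal dominance

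*AMS Subject Classification*: 62G08; 62G10; 62G20; 60G70

## 1. Introduction

A test for jumps in a regression curve must distinguish a discontinuity from the largest of many fluctuations caused by noise. Its calibration is therefore a problem about extremes. For kernel methods of jump detection, see Müller (1992) and Wu and Chu (1993), and for a survey, Qiu (2005). For the local behaviour of regression splines, see Zhou, Shen, and Wolfe (1998) and Huang (2003).

Let $(X_i,Y_i,\varepsilon_i)$, $1\le i\le n$, be i.i.d. copies of a triple $(X,Y,\varepsilon)$ with

$$Y=m(X)+\sigma\varepsilon,\qquad \sigma>0, \tag{1}$$

of which only the pairs $(X_i,Y_i)$ are observed. Ma and Yang (2011) test for jumps in $m$ through the first differences of a constant spline fit or the second differences of a linear spline fit. Their Theorem 2.1 gives the asymptotic critical values under Assumptions (A1)–(A4) below. Its proof rests on the strong approximations of Wang and Yang (2009), the normal comparison lemma of Leadbetter, Lindgren, and Rootzén (1983), the tridiagonal inversion formula of Kılıç (2008), and the spline approximation and stability results of de Boor (2001) and Huang (2003).

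Later work offers other tools for the Gaussian approximation. See Belloni, Chernozhukov, Chetverikov, and Kato (2015) and Cattaneo, Farrell, and Feng (2020) for couplings of series estimators, and Chernozhukov, Chetverikov, and Kato (2013, 2017) and Chernozhukov, Chetverikov, Kato, and Koike (2026) for high-dimensional central limit theorems. These lead to a correlated Gaussian vector, whose maximum must then be analysed separately. Another route combines Poisson approximation (Arratia, Goldstein, and Gordon 1989) with moderate deviations for the individual sums. Jirak and Peer (2027) develop it to high order, for i.i.d. vectors whose components have a correlation gap and decaying dependence.

We pass directly to independent normal variables. The contribution of each observation is replaced by a normal vector with *independent coordinates*, so the covariances are deliberately left unmatched. The resulting error appears only where two coordinates exceed the critical value together, and Markov's inequality shows that this is rare enough. The spline calculation then needs only crude bounds, with no exact correlations and no rate for their decay. Beyond calculus, the proof of the theorem uses the inequalities of Markov, Jensen and Cauchy–Schwarz, Gershgorin's theorem and the first-order formula for the normal tail.

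The ingredients have well-known sources. The replacement method is due to Lindeberg (1922); see Chatterjee (2006) and, for maxima, Deng and Zhang (2020). Smooth cutoffs for boxes go back to Bentkus (1990), and O'Donnell, Servedio, and Tan (2022) use a product cutoff in a replacement argument. Chernozhukov et al. (2017) exploit the fact that the derivatives of a cutoff vanish away from the boundary. Weighting each covariance by a joint exceedance is the mechanism of Berman (1964), which is the closest precedent for our Lemma A1. Diagonal dominance for linear splines goes back to Ciesielski (1963). Our contribution is to perform the normal approximation and Berman's comparison in a single Taylor expansion, and to deduce the theorem from it.

Section 2 states the theorem, and Section 3 treats an estimated noise level. Appendix 1 proves the replacement lemma, and Appendix 2 applies it to splines.

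## 2. Main results

Fix $p\in\{1,2\}$. Put $h=1/(N+1)$ and $t_k=kh$ for $0\le k\le N+1$, and let $J_k=[t_k,t_{k+1})$ for $k<N$ and $J_N=[t_N,1]$. On $[0,1]$, define the B-spline basis $\mathbf b=(b_0,\dots,b_{N+p-1})^{\mathrm T}$ by

$$b_k(x)=I(x\in J_k)\quad(p=1),\qquad b_k(x)=\left(1-\frac{|x-t_k|}{h}\right)_+\quad(p=2).$$

The spline estimator is $\hat m_p=\mathbf b^{\mathrm T}\hat\theta$, where $\hat\theta$ minimises $\sum_{i=1}^n\{Y_i-\mathbf b(X_i)^{\mathrm T}\theta\}^2$ over $\theta$. We work under the assumptions of Ma and Yang (2011).

(A1) The function $m$ is the sum of a function in $C^{(p)}[0,1]$ and a step function with finitely many jumps.

(A2) For every $\vartheta>0$, $N=o(n^{1/(2p+1)+\vartheta})$. Moreover, $n^{1/(2p+1)}\log n=o(N)$.

(A3) The covariate $X$ has the uniform law on $[0,1]$.

(A4) There are $\eta>1$ and $M<\infty$ such that, for all $x\in[0,1]$,
$$E(\varepsilon\mid X=x)=0,\qquad E(\varepsilon^2\mid X=x)=1,\qquad E(|\varepsilon|^{2+\eta}\mid X=x)\le M.$$

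Assumption (A4) allows the law of the error to depend on $X$. The null hypothesis is $\mathcal H_0: m\in C^{(p)}[0,1]$.

For $p=2$, let $\mathbf V$ be the Gram matrix of $b_0,\dots,b_{N+1}$ after each has been scaled to unit $L^2[0,1]$ norm. Let $S_j$ be the principal submatrix of $\mathbf V^{-1}$ with indices $j-1,j,j+1$, and let $\zeta=(1,-2,1)^{\mathrm T}$. This is the matrix $S_j$ of Ma and Yang (2011), whose numbering of the hat functions starts at $-1$. The test statistics are

$$T_{1n}=\max_{0\le j\le N-1}\hat\delta_{1j},\qquad \hat\delta_{1j}=\frac{|\hat m_1(t_{j+1})-\hat m_1(t_j)|}{\{2\sigma^2/(nh)\}^{1/2}},$$

$$T_{2n}=\max_{1\le j\le N}\hat\delta_{2j},\qquad \hat\delta_{2j}=\frac{|\{\hat m_2(t_{j+1})+\hat m_2(t_{j-1})\}/2-\hat m_2(t_j)|}{\{3\sigma^2\zeta^{\mathrm T}S_j\zeta/(8nh)\}^{1/2}}. \tag{2}$$

For $0<\alpha<1$, set $u_K(\alpha)=(2\log K)^{1/2}d_K(\alpha)$, where

$$d_K(\alpha)=1-\frac{\log\{-\frac12\log(1-\alpha)\}+\frac12\log(4\pi\log K)}{2\log K}. \tag{3}$$

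**Theorem 2.1** (Ma and Yang 2011). *Let $p\in\{1,2\}$ and $K=N-2p+2$. If Assumptions* (A1)–(A4) *and $\mathcal H_0$ hold, then for every $0<\alpha<1$,*

$$\lim_{n\to\infty}P\{T_{pn}>u_K(\alpha)\}=\alpha .$$

The proof comes down to a count of orders. One observation moves the vector of standardised differences by about $a=(K/n)^{1/2}$ in $\ell^1$ norm. Up to logarithms, replacing all $n$ observations would therefore cost $na^2=K$ at second order and $na^3=aK$ at third order. However, the unmatched second-order terms require two exceedances, which have probability at most $K^{-1-c}$ for some $c>0$. The third-order terms require one exceedance, which has probability at most $K^{-1+o(1)}$. Both costs thus tend to zero.

The argument printed in Ma and Yang (2011) for $p=2$ deals with $2\le j\le N-1$. The proof below also covers the two end terms in Equation (2).

## 3. Implementation

In applications, Ma and Yang (2011) replace $\sigma^2$ in Equation (2) by

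$$\hat\sigma_p^2=(n-N-p)^{-1}\sum_{i=1}^n\{Y_i-\hat m_p(X_i)\}^2 .$$

Since the critical value diverges, justifying this replacement calls for a rate of convergence of $\hat\sigma_p$. A logarithmic rate is enough.

**Corollary 3.1.** *Under the conditions of Theorem* 2.1, *$\hat\sigma_p/\sigma=1+o_p(1/\log n)$, and the theorem remains true with $\hat\sigma_p$ in place of $\sigma$.*

The procedure itself is unchanged, so we refer to Ma and Yang (2011) for numerical examples.

## References

Arratia, R., Goldstein, L., and Gordon, L. (1989), 'Two Moments Suffice for Poisson Approximations: The Chen–Stein Method', *The Annals of Probability*, 17, 9–25.

Belloni, A., Chernozhukov, V., Chetverikov, D., and Kato, K. (2015), 'Some New Asymptotic Theory for Least Squares Series: Pointwise and Uniform Results', *Journal of Econometrics*, 186, 345–366.

Bentkus, V. (1990), 'Smooth Approximations of the Norm and Differentiable Functions with Bounded Support in Banach Space $l_\infty^k$', *Lithuanian Mathematical Journal*, 30, 223–230.

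Berman, S.M. (1964), 'Limit Theorems for the Maximum Term in Stationary Sequences', *The Annals of Mathematical Statistics*, 35, 502–516.

de Boor, C. (2001), *A Practical Guide to Splines*, New York: Springer-Verlag.

Cattaneo, M.D., Farrell, M.H., and Feng, Y. (2020), 'Large Sample Properties of Partitioning-based Series Estimators', *The Annals of Statistics*, 48, 1718–1741.

Chatterjee, S. (2006), 'A Generalization of the Lindeberg Principle', *The Annals of Probability*, 34, 2061–2076.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2013), 'Gaussian Approximations and Multiplier Bootstrap for Maxima of Sums of High-dimensional Random Vectors', *The Annals of Statistics*, 41, 2786–2819.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2017), 'Central Limit Theorems and Bootstrap in High Dimensions', *The Annals of Probability*, 45, 2309–2352.

Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2026), 'Sharp High-dimensional Gaussian Approximations over Rectangles without Covariance Restrictions', arXiv:2611.21474.

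Ciesielski, Z. (1963), 'Properties of the Orthonormal Franklin System', *Studia Mathematica*, 23, 141–157.

Deng, H., and Zhang, C.-H. (2020), 'Beyond Gaussian Approximation: Bootstrap for Maxima of Sums of Independent Random Vectors', *The Annals of Statistics*, 48, 3643–3671.

Huang, J.Z. (2003), 'Local Asymptotics for Polynomial Spline Regression', *The Annals of Statistics*, 31, 1600–1635.

Jirak, M., and Peer, D. (2027), 'Edgeworth Expansions for High-dimensional Maxima: Higher-order Inference from Pooled Moments', arXiv:2612.50355.

Kılıç, E. (2008), 'Explicit Formula for the Inverse of a Tridiagonal Matrix by Backward Continued Fractions', *Applied Mathematics and Computation*, 197, 345–357.

Leadbetter, M.R., Lindgren, G., and Rootzén, H. (1983), *Extremes and Related Properties of Random Sequences and Processes*, New York: Springer-Verlag.

Lindeberg, J.W. (1922), 'Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung', *Mathematische Zeitschrift*, 15, 211–225.

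Ma, S., and Yang, L. (2011), 'A Jump-detecting Procedure Based on Spline Estimation', *Journal of Nonparametric Statistics*, 23, 67–81.

Müller, H.G. (1992), 'Change-points in Nonparametric Regression Analysis', *The Annals of Statistics*, 20, 737–761.

O'Donnell, R., Servedio, R.A., and Tan, L.-Y. (2022), 'Fooling Polytopes', *Journal of the ACM*, 69, Article 9.

Qiu, P. (2005), *Image Processing and Jump Regression Analysis*, New York: Wiley.

Wang, J., and Yang, L. (2009), 'Polynomial Spline Confidence Bands for Regression Curves', *Statistica Sinica*, 19, 325–342.

Wu, J.S., and Chu, C.K. (1993), 'Kernel-type Estimators of Jump Points and Values of a Regression Function', *The Annals of Statistics*, 21, 1545–1566.

Zhou, S., Shen, X., and Wolfe, D.A. (1998), 'Local Asymptotics for Regression Splines and Confidence Regions', *The Annals of Statistics*, 26, 1760–1782.

## Appendix 1

### A.1. *Preliminaries*

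We write $|y|_1,|y|_2,|y|_\infty$ for the usual vector norms and $e_j$ for the coordinate vectors. Throughout, $n$ is sufficiently large. Constants $C$ and order symbols are uniform in the indices $i,j,k,l$.

Fix $\alpha\in(0,1)$ and let $K=K_n\to\infty$. Call a sequence $u=u_n$ *admissible* if $u=u_K(\alpha)+o\{(\log K)^{-1/2}\}$. By Equation (3), such a sequence satisfies

$$u^2\sim2\log K,\qquad e^{-u^2/2}\sim-\tfrac12\log(1-\alpha)\,\frac{(4\pi\log K)^{1/2}}{K}.$$

For a standard normal $g$, it follows that $P(|g|>u)\sim 2e^{-u^2/2}/(u\sqrt{2\pi})\sim-\log(1-\alpha)/K$. Hence, for $G\sim N(0,I_K)$ and every admissible $u$,

$$P(|G|_\infty\le u)\to1-\alpha. \tag{4}$$

The next lemma extends Equation (4) to weighted sums.

**Lemma A1.** *Fix $q\ge3$, $M<\infty$, $C_0>0$ and $0\le\rho<1$, and put $a=C_0(K/n)^{1/2}$. For each $n$, let $\varepsilon_1,\dots,\varepsilon_n$ be independent, with mean $0$, variance $1$ and $E|\varepsilon_i|^q\le M$. Their laws may depend on $i$ and $n$. Let $w_i=(w_{ij})_{j=1}^K$, $1\le i\le n$, be nonrandom vectors, and suppose that*

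(i) *$\sum_iw_{ij}^2=1$ for all $j$, and $|\sum_iw_{ij}w_{ik}|\le\rho$ for $j\ne k$;*

(ii) *$|w_i|_1\le a$ for all $i$;*

(iii) *$n(a\log K)^q\to0$.*

*Then $Z=\sum_iw_i\varepsilon_i$ satisfies $P(|Z|_\infty\le u)\to1-\alpha$ for every admissible $u$.*

### A.2. *Proof of Lemma A1*

*Step 1: the summands.* Put $\kappa=1/\log K$, $L=\kappa/a$ and $\beta=ML^{-q}$. Then $u\kappa\to0$, and condition (iii) gives $n\beta\to0$ and $ua\to0$. The truncated errors $\bar\varepsilon_i=\varepsilon_iI(|\varepsilon_i|\le L)$ satisfy

$$P(\bar\varepsilon_i\ne\varepsilon_i)\le\beta,\qquad |E\bar\varepsilon_i|\le L\beta,\qquad 0\le1-E\bar\varepsilon_i^2\le L^2\beta. \tag{5}$$

Take independent standard normal variables $g_{ij}$, independent of the errors, and define

$$\xi_i=w_i\bar\varepsilon_i,\qquad \gamma_i=(w_{ij}g_{ij})_{j=1}^K,\qquad U_i=\sum_{l<i}\xi_l+\sum_{l>i}\gamma_l .$$

Then $|\xi_i|_1\le\kappa$, and $U_i$ is independent of $(\xi_i,\gamma_i)$. By condition (i), $G=\sum_i\gamma_i\sim N(0,I_K)$.

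*Step 2: one and two exceedances.* Let $t\in\mathbb R^K$ with $|t|_\infty\le u$, so that $|t^{\mathrm T}w_l|L\le u\kappa$. The inequality $e^x\le1+x+x^2e^{|x|}/2$ and Equation (5) give

$$Ee^{t^{\mathrm T}\xi_l}\le\exp\left\{u\kappa\beta+\tfrac12e^{u\kappa}(t^{\mathrm T}w_l)^2\right\}.$$

Multiplying these bounds and the normal moment generating functions, we obtain

$$Ee^{t^{\mathrm T}U_i}\le2\exp\left\{\tfrac12e^{u\kappa}Q_i(t)\right\},\qquad Q_i(t)=\sum_{l<i}(t^{\mathrm T}w_l)^2+\sum_{l>i}\sum_jt_j^2w_{lj}^2 .$$

For $t=\pm ue_j$, we have $Q_i(t)\le u^2$. Markov's inequality therefore gives, uniformly in $x\ge0$,

$$P(|U_{ij}|\ge u-x)\le4\exp\left\{-u(u-x)+\tfrac12e^{u\kappa}u^2\right\}=K^{-1+o(1)}e^{ux}. \tag{6}$$

Now let $j\ne k$, and put $s=\sum_{l<i}w_{lj}w_{lk}$ and $s'=\sum_{l\ge i}w_{lj}w_{lk}$. By condition (i) and the Cauchy–Schwarz inequality,

$$2|s|\le|s+s'|+|s-s'|\le\rho+1 .$$

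Each of the four vectors $t=(u/2)(\pm e_j\pm e_k)$ thus has $Q_i(t)\le(2+2|s|)u^2/4\le(3+\rho)u^2/4$. If $|U_{ij}|\ge u$ and $|U_{ik}|\ge u$, then $t^{\mathrm T}U_i\ge u^2$ for one of them. With $c=(1-\rho)/4>0$, Markov's inequality yields

$$P(|U_{ij}|\ge u,\ |U_{ik}|\ge u)\le8\exp\left\{-u^2+e^{u\kappa}\frac{(3+\rho)u^2}{8}\right\}=K^{-1-c+o(1)}. \tag{7}$$

*Step 3: one replacement.* Fix a $C^3$ function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Set

$$F(z)=\prod_{j=1}^K\psi\left(\frac{|z_j|-u}{\kappa}\right),\qquad\text{so that}\qquad I(|z|_\infty\le u)\le F(z)\le I(|z|_\infty\le u+\kappa).$$

A partial derivative of $F$ of order $\nu\in\{1,2,3\}$ is bounded by $C\kappa^{-\nu}$. It vanishes unless $|z_j|\ge u$ for every coordinate $j$ in which we differentiate.

Expand $F(U_i+\xi_i)$ and $F(U_i+\gamma_i)$ to second order about $U_i$, take expectations using independence, and subtract. Three kinds of terms remain.

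(a) *First derivatives and pure second derivatives.* These would cancel were it not for the truncation. By Equation (5) and condition (ii), their total is at most

$$C(\kappa^{-1}aL\beta+\kappa^{-2}a^2L^2\beta)=2C\beta .$$

(b) *Mixed second derivatives.* For $j\ne k$, we have $E\gamma_{ij}\gamma_{ik}=0$ and $|E\xi_{ij}\xi_{ik}|\le|w_{ij}w_{ik}|$. By Equation (7), their total is at most

$$C\kappa^{-2}\sum_{j\ne k}|w_{ij}w_{ik}|\,P(|U_{ij}|\ge u,\ |U_{ik}|\ge u)\le a^2K^{-1-c+o(1)}.$$

(c) *Remainders.* For $y=\xi_i$ or $y=\gamma_i$, the Lagrange remainder is bounded by

$$C\kappa^{-3}|y|_1^2\sum_j|y_j|\,I(|U_{ij}|\ge u-|y|_1).$$

Conditioning on $y$ and using Equation (6), we bound its expectation by $K^{-1+o(1)}E(|y|_1^3e^{u|y|_1})$. The last expectation is $O(a^3)$ in both cases. For $y=\xi_i$, it is at most $a^3e^{u\kappa}E|\varepsilon_i|^3$. For $y=\gamma_i$, the norm $|y|_1$ is at most a convex combination of the variables $a|g_{ij}|$, $1\le j\le K$. Jensen's inequality for the increasing convex function $x^3e^{ux}$ on $[0,\infty)$ then gives the bound $a^3E(|g|^3e^{ua|g|})=O(a^3)$.

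*Step 4: summation.* Since $U_i+\xi_i=U_{i+1}+\gamma_{i+1}$, the differences in Step 3 telescope. Using $na^2=C_0^2K$, we find

$$\Big|EF\Big(\sum_i\xi_i\Big)-EF(G)\Big|\le Cn\beta+K^{-c+o(1)}+aK^{o(1)}\to0 .$$

The last term tends to zero because condition (iii) implies $K\le n$ and $a\le n^{-1/q}\le K^{-1/q}$.

Also $P(Z\ne\sum_i\xi_i)\le n\beta$, so $EF(Z)-EF(G)\to0$. Applying this to the admissible sequences $u$ and $u-\kappa$ gives

$$P(|G|_\infty\le u-\kappa)+o(1)\le P(|Z|_\infty\le u)\le P(|G|_\infty\le u+\kappa)+o(1).$$

Both bounds tend to $1-\alpha$ by Equation (4). ■

## Appendix 2

### B.1. *Preliminaries*

The conditions of Theorem 2.1 are assumed from now on. For either value of $p$, the basis satisfies

$$b_k\ge0,\qquad \sum_kb_k=1,\qquad b_k(t_l)=I(k=l)\quad(0\le k,l\le N+p-1).$$

In particular, $\hat m_p(t_k)=\hat\theta_k$. Define the tridiagonal matrices

$$A=h^{-1}E\,\mathbf b(X)\mathbf b(X)^{\mathrm T},\qquad \hat A=(nh)^{-1}\sum_{i=1}^n\mathbf b(X_i)\mathbf b(X_i)^{\mathrm T}.$$

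For $p=1$, $A$ is the identity. For $p=2$, its diagonal is $(1/3,2/3,\dots,2/3,1/3)$ and the entries next to the diagonal are $1/6$.

Let $\|B\|$ be the largest absolute row sum of a matrix $B$. For symmetric $B$, this is the operator norm in both $\ell^\infty$ and $\ell^1$, and it bounds the absolute value of every eigenvalue. Let $\Omega_n$ be the set of designs $(X_1,\dots,X_n)$ for which $\|\hat A-A\|\le(\log n)^{-2}$.

**Lemma B1.** *We have $P(\Omega_n)\to1$. On $\Omega_n$, both $B=A$ and $B=\hat A$ satisfy*

$$\|B\|\le2,\qquad\|B^{-1}\|\le7,\qquad\tfrac12|y|_2^2\le y^{\mathrm T}B^{-1}y\le7|y|_2^2\quad\text{for all }y. \tag{8}$$

*Proof.* Each row of $\hat A-A$ has at most three nonzero entries, so

$$E\|\hat A-A\|^2\le3\sum_{k,l}\operatorname{var}(\hat A_{kl})\le\frac{3E|\mathbf b(X)|_2^4}{nh^2}\le\frac3{nh^2}.$$

Markov's inequality and (A2) give $P(\Omega_n^c)\le3(\log n)^4/(nh^2)\to0$.

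Next, $\|A\|\le1$ and $A_{kk}-\sum_{l\ne k}|A_{kl}|\ge1/6$ for every $k$. On $\Omega_n$, both matrices therefore have $\|B\|\le2$ and $B_{kk}-\sum_{l\ne k}|B_{kl}|\ge1/7$. Looking at a coordinate of $y$ of largest modulus shows that $|By|_\infty\ge|y|_\infty/7$, whence $\|B^{-1}\|\le7$. By Gershgorin's theorem, the eigenvalues of $B$ lie in $[1/7,2]$. ■

### B.2. *Variance calculation*

Fix a design in $\Omega_n$. Define the contrasts

$$v_j=e_{j+1}-e_j\quad(p=1,\ 0\le j\le N-1),\qquad v_j=e_{j+1}-2e_j+e_{j-1}\quad(p=2,\ 1\le j\le N).$$

Equation (2) can then be written as

$$\hat\delta_{pj}=\frac{(nh)^{1/2}|v_j^{\mathrm T}\hat\theta|}{\sigma s_j},\qquad s_j^2=\begin{cases}2,&p=1,\\ \frac32\zeta^{\mathrm T}S_j\zeta,&p=2.\end{cases} \tag{9}$$

Let $\mathcal I=\{0,\dots,N-1\}$ if $p=1$ and $\mathcal I=\{2,\dots,N-1\}$ if $p=2$. In both cases, $\mathcal I$ has $K=N-2p+2$ elements. For every contrast $v_j$, put

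$$\hat s_j^2=v_j^{\mathrm T}\hat A^{-1}v_j,\qquad w_{ij}=\frac{v_j^{\mathrm T}\hat A^{-1}\mathbf b(X_i)}{\hat s_j(nh)^{1/2}} .$$

**Lemma B2.** *The following hold uniformly over designs in $\Omega_n$.*

(a) *For all $j$, $s_j\ge1$ and $1\le\hat s_j^2\le42$. For $j\in\mathcal I$, $\hat s_j/s_j=1+O\{(\log n)^{-2}\}$.*

(b) *For all $j$, $\sum_iw_{ij}^2=1$. For $j\ne k$, $|\sum_iw_{ij}w_{ik}|\le167/168$.*

(c) *For all $i$, $\sum_j|w_{ij}|\le56(K/n)^{1/2}$.*

*Proof.* (a) Since $|v_j|_2^2\in\{2,6\}$, Equation (8) gives the bounds on $\hat s_j^2$. For $p=1$, $s_j^2=2=v_j^{\mathrm T}A^{-1}v_j$. For $p=2$, let $D$ be the diagonal part of $A$. Then $\mathbf V^{-1}=D^{1/2}A^{-1}D^{1/2}$, and

$$s_j^2=\tfrac32(D^{1/2}v_j)^{\mathrm T}A^{-1}(D^{1/2}v_j)\ge\tfrac34|D^{1/2}v_j|_2^2\ge\tfrac32 .$$

If $j\in\mathcal I$, the diagonal entries of $D$ equal $2/3$ on the support of $v_j$, so again $s_j^2=v_j^{\mathrm T}A^{-1}v_j$. For either $p$ and $j\in\mathcal I$, it follows that

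$$|\hat s_j^2-s_j^2|\le6\|\hat A^{-1}(A-\hat A)A^{-1}\|=O\{(\log n)^{-2}\}.$$

(b) By the definition of $\hat A$,

$$\sum_iw_{ij}w_{ik}=\frac{v_j^{\mathrm T}\hat A^{-1}v_k}{\hat s_j\hat s_k},$$

which equals $1$ when $j=k$. If $j<k$, the first nonzero coordinate of $v_j$ is $\pm1$, and $v_k$ vanishes there. Hence $y=v_j/\hat s_j\pm v_k/\hat s_k$ has $|y|_2^2\ge1/42$, and Equation (8) gives

$$2\pm2\sum_iw_{ij}w_{ik}=y^{\mathrm T}\hat A^{-1}y\ge\frac1{84}.$$

(c) For any vector $y$, $\sum_j|v_j^{\mathrm T}y|\le4|y|_1$. Take $y=\hat A^{-1}\mathbf b(X_i)$, for which $|y|_1\le7$. This gives $\sum_j|w_{ij}|\le28(nh)^{-1/2}$, and $h^{-1}\le K+3\le4K$. ■

### B.3. *Proof of Theorem 2.1*

Condition on an arbitrary sequence of designs in $\Omega_n$. The weights are then nonrandom, and the errors are independent. By (A4), they satisfy the moment conditions of Lemma A1 with $q=2+\eta>3$.

Let $\theta=(m(t_k))_{k=0}^{N+p-1}$, and let $r=m-\mathbf b^{\mathrm T}\theta$ be the interpolation error. Under $\mathcal H_0$, Taylor's theorem gives

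$$\sup_x|r(x)|=O(h^p),\qquad\max_j|v_j^{\mathrm T}\theta|=O(h^p).$$

The normal equations read

$$\hat\theta=\theta+\hat A^{-1}\frac1{nh}\sum_i\mathbf b(X_i)r(X_i)+\sigma\hat A^{-1}\frac1{nh}\sum_i\mathbf b(X_i)\varepsilon_i .$$

Because $(nh)^{-1}\sum_ib_k(X_i)=\sum_l\hat A_{kl}\le2$, every coordinate of the middle term is at most $14\sup_x|r(x)|$ in absolute value. Write $Z_j=\sum_iw_{ij}\varepsilon_i$. By Equation (9) and $s_j\ge1$,

$$\max_j\left|\hat\delta_{pj}-\frac{\hat s_j}{s_j}|Z_j|\right|\le C(nh^{2p+1})^{1/2}=o\{(\log n)^{-3/2}\}, \tag{10}$$

where the last step is the lower bound on $N$ in (A2).

Lemma B2(b) and (c) show that the vectors $(w_{ij})_{j\in\mathcal I}$ satisfy conditions (i) and (ii) of Lemma A1, with $\rho=167/168$ and $C_0=56$. By (A2), $K\to\infty$ and $K\le n^{1/3+o(1)}$. Hence

$$n(a\log K)^q\le n^{1-q/3+o(1)}\to0,$$

which is condition (iii).

By Equation (10) and Lemma B2(a), there are nonrandom sequences $u^\pm=u_K(\alpha)+O\{(\log n)^{-3/2}\}$ such that

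$$\Big\{\max_{j\in\mathcal I}|Z_j|\le u^-\Big\}\subseteq\Big\{\max_{j\in\mathcal I}\hat\delta_{pj}\le u_K(\alpha)\Big\}\subseteq\Big\{\max_{j\in\mathcal I}|Z_j|\le u^+\Big\}.$$

Both sequences are admissible, so by Lemma A1 the conditional probability of the middle event tends to $1-\alpha$.

The only indices outside $\mathcal I$ are $j=1$ and $j=N$ when $p=2$. For these, $\hat\delta_{2j}\le\sqrt{42}\,|Z_j|+o(1)$, and $Z_j$ has conditional second moment $1$. Since $u_K(\alpha)\to\infty$, their conditional probabilities of exceeding $u_K(\alpha)$ tend to zero. Consequently,

$$P\{T_{pn}>u_K(\alpha)\mid X_1,\dots,X_n\}\to\alpha .$$

The sequence of designs was arbitrary, so this convergence is uniform over $\Omega_n$. Integrating over the design and using $P(\Omega_n)\to1$ proves the theorem. ■

### B.4. *Proof of Corollary 3.1*

Let $\mathbf Y$, $\mathbf r$ and $\boldsymbol\varepsilon$ have coordinates $Y_i$, $r(X_i)$ and $\varepsilon_i$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the splines evaluated at the design. Then $(I-\Pi)\mathbf Y=(I-\Pi)(\mathbf r+\sigma\boldsymbol\varepsilon)$, and $E|\Pi\boldsymbol\varepsilon|_2^2=E\operatorname{tr}\Pi\le N+p$. Therefore

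$$\big|\,|(I-\Pi)\mathbf Y|_2-\sigma|\boldsymbol\varepsilon|_2\big|\le|\mathbf r|_2+\sigma|\Pi\boldsymbol\varepsilon|_2=O_p(n^{1/2}h^p+N^{1/2}).$$

The Marcinkiewicz–Zygmund strong law states that a sum of $n$ centred i.i.d. variables with a finite absolute moment of order $3/2$ is $o(n^{2/3})$ almost surely. Applied to $\varepsilon_i^2-1$, it gives

$$\hat\sigma_p/\sigma=1+O_p\{n^{-1/3}+h^p+(N/n)^{1/2}\}=1+o_p(1/\log n).$$

Theorem 2.1 holds for every $\alpha$, so $(2\log K)^{1/2}\{T_{pn}-u_K(1/2)\}$ converges in distribution to a continuous law. In particular, $T_{pn}=O_p\{(\log K)^{1/2}\}$. Replacing $\sigma$ by $\hat\sigma_p$ thus changes $T_{pn}$ by $o_p\{(\log K)^{-1/2}\}$, and Slutsky's lemma shows that the limit is unaffected. ■
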